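# SHARP REGULARIZATION THRESHOLDS FOR THE PROJECTED LEVENBERG-MARQUARDT METHOD WITH GAP REDUCTION ON LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kanzow and Petra solve complementarity problems by applying a projected Levenberg-Marquardt method to an overdetermined system $\Phi(x)=0$ of Fischer-Burmeister rows and gap-reducing rows. They left open whether an error bound can replace their full rank assumption. We show that it cannot, even for linear complementarity problems and even if no rate of convergence is required. Let the regularization parameter be $\nu\|\Phi(x^k)\|^\delta$ with $\nu,\delta>0$. The method is locally convergent, for all choices of generalized Jacobians and all linear complementarity problems with solution set of dimension at most $d$, if and only if $\delta<\delta_d$, where $\delta_d\in(0,2]$ solves $(1-\delta/2)^d=\delta/2$. The thresholds $2,\,1,\,3-\sqrt5,\ldots$ tend to zero, so no positive exponent works in all dimensions. Without the gap rows, every $\delta\in(0,2)$ does. The counterexamples for $\delta<1$ use particular elements of the generalized Jacobian. For $\delta\ge1$, we give problems with at most four variables on which iterates starting arbitrarily close to a solution leave a fixed neighbourhood of it through points of differentiability.

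**Keywords:** Linear complementarity problems, Levenberg-Marquardt method, semismooth functions, gap reduction, error bounds, local convergence.

## 1 Introduction

Let $F(x)=Mx+q$ be an affine mapping of $\mathbb R^n$ into itself. The linear complementarity problem (LCP) asks for an element of
$$S:=\{x \mid x\ge0,\ F(x)\ge0,\ x^TF(x)=0\}.$$
Kanzow and Petra [9, 10] write it as $\Phi(x)=0$, $x\ge 0$, where
$$\Phi_i(x):=\phi(x_i,F_i(x)),\qquad \Phi_{n+i}(x):=\gamma\,\phi_+(x_i,F_i(x)),\qquad i=1,\ldots,n. \tag{1}$$
Here $\phi(a,b):=\sqrt{a^2+b^2}-a-b$ is the Fischer-Burmeister function and $\phi_+(a,b):=\max\{0,a\}\max\{0,b\}$. We call the last $n$ components the *gap rows*. In [10], the two blocks have weights $\lambda$ and $1-\lambda$. We have divided by $\lambda$, so $\gamma=(1-\lambda)/\lambda\ge0$. This only changes the constant $\nu$ below.

By [10, Theorem 2.3], the projected Levenberg-Marquardt method with parameters $\nu_k=O(\|\Phi(x^k)\|)$ converges quadratically near a solution $x^*$ at which all elements of $\partial\Phi(x^*)$ have full rank. For smooth equations, the rank assumption can be replaced by the error bound
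$$\operatorname{dist}(x,S)\le C\|\Phi(x)\|\quad\text{for all } x \text{ near } x^*. \tag{2}$$
This was shown in [14] for $\nu_k=\|\Phi(x^k)\|^2$, in [5] for exponents in $[1,2]$, and in [11] for the projected method. Remark 2.4 of [10] asks whether the last result extends to nonsmooth $\Phi$. LCPs are a natural test, since they satisfy (2) at every solution [12].

We determine exactly which rules $\nu_k=\nu\|\Phi(x^k)\|^\delta$ retain local convergence on LCPs. For an integer $d\ge0$, let $\delta_d$ be the root in $(0,2]$ of
$$(1-\delta/2)^d=\delta/2 .$$
Thus $\delta_0=2$, $\delta_1=1$, $\delta_2=3-\sqrt5$, and $\delta_d\to0$. Our results are the following.

- If $S$ has dimension at most $d$ at $x^*$ and $0<\delta<\delta_d$, the method is locally convergent at $x^*$. For $\gamma=0$, this holds for all $\delta\in(0,2)$ in every dimension (Theorem 3.2).
- If $\gamma>0$ and $\delta\ge\delta_d$, there is an LCP with $\dim S\le d$ on which, for suitable generalized Jacobians, the residual does not tend to zero from starting points arbitrarily close to a solution (Theorems 4.1 and 5.2).
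- If $\gamma>0$ and $\delta\ge1$, a solution can be unstable without any choice of Jacobian being involved (Theorems 4.1 and 6.1). These are precisely the exponents for which [10, Theorem 2.3] gives a quadratic rate.

The closest earlier results concern other reformulations or other subproblems. For smooth equations under an error bound on the feasible set only, the projected method is known to converge linearly [1]. The slowing effect of the projection in that setting also appears in Section 4. Fast convergence at degenerate nonisolated solutions is available for piecewise smooth reformulations with constrained subproblems [6], and for Fischer-Burmeister reformulations of KKT systems with modified subproblems [2]. We know of no earlier threshold for convergence itself that depends on the dimension of the solution set.

Section 2 states the method and two estimates. Section 3 proves convergence below the threshold. Sections 4 and 5 prove sharpness for $d=0$ and $d\ge1$, respectively. Section 6 gives the example with unique Jacobians for $1\le\delta<2$, and Section 7 contains some final remarks.

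Regarding notation, $\|\cdot\|$ is the Euclidean norm, $P_+$ is the projection onto $\mathbb R^n_+$, and $\partial\Phi$ is the generalized Jacobian of Clarke [4]. The set $S$ is a finite union of polyhedra. Its *dimension at* $x^*$ is the largest dimension of those that contain $x^*$.

## 2 Local Projected Levenberg-Marquardt Method

We study Algorithm 2.1 of [10] with a power rule for the parameter.

**Algorithm 2.1** (Projected Levenberg-Marquardt Method)

(S.0) Fix $\nu,\delta>0$ and $x^0\ge0$. Put $k:=0$.

(S.1) If $\Phi(x^k)=0$: STOP.

(S.2) Take any $H_k\in\partial\Phi(x^k)$, put $\nu_k:=\nu\|\Phi(x^k)\|^\delta$, and let $p^k$ minimize $\|\Phi(x^k)+H_kp\|^2+\nu_k\|p\|^2$.

(S.3) Put $x^{k+1}:=P_+(x^k+p^k)$, increase $k$ by one, and return to (S.1).

The algorithm is *locally convergent* at $x^*\in S$ if, for every neighbourhood $U$ of $x^*$, all runs that start sufficiently close to $x^*$ stay in $U$ and reach or converge to a solution.

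When discussing one step, we write $x,H,\mu,p,x^+$ for $x^k,H_k,\nu_k,p^k,x^{k+1}$. The step is characterized by
$$R=\Phi(x)+Hp,\qquad H^TR+\mu p=0. \tag{3}$$
By the calculus in [4], each row of $H$ is obtained by the chain rule from an element of $\partial\phi$ or $\partial\phi_+$. Since $\phi$ is positively homogeneous, the first $n$ rows satisfy
$$[\Phi(x)+H(y-x)]_i=\zeta_1y_i+\zeta_2F_i(y)\quad\text{for all } y, \tag{4}$$
with some $(\zeta_1,\zeta_2)\in\partial\phi(x_i,F_i(x))$. We also use $|\min\{a,b\}|\le2|\phi(a,b)|$, see [13].

The first estimate is a form of the monotonicity argument used by Hanke [7] for ill-posed equations.

**Lemma 2.2** *Let $z\in S$ and $E:=\Phi(x)+H(z-x)$. Then*
$$\|x^+-z\|^2\le\|x-z\|^2-\frac{\|\Phi(x)\|^2}{\|H\|^2+\mu}+\frac{\|E\|^2}{\mu}.$$

**Proof.** From (3) and $H(x+p-z)=R-E$, we get
$$\begin{aligned}\|x+p-z\|^2&=\|x-z\|^2-\|p\|^2-\tfrac2\mu R^T(R-E)\\&\le\|x-z\|^2-\|p\|^2-\tfrac1\mu\|R\|^2+\tfrac1\mu\|E\|^2 .\end{aligned}$$
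The Cauchy-Schwarz inequality gives $\|\Phi(x)\|^2\le(\|H\|^2+\mu)(\|p\|^2+\|R\|^2/\mu)$. Finally, $P_+$ does not increase the distance to $z$. □

For $z\in S$, let $m(z)$ be the minimum of $1$ and all positive components of $z$ and $F(z)$.

**Lemma 2.3** *There are constants $c,C_1>0$ such that, for all $z\in S$, all $x\ge0$ with $\|x-z\|\le c\,m(z)$, and all $H\in\partial\Phi(x)$,*
$$\|E\|\le C_1\|\Phi(x)\|\Big(\gamma\|x-z\|+\frac{\|\Phi(x)\|}{m(z)}\Big).$$

**Proof.** Put $(a,b):=(x_i,F_i(x))$ and $(\bar a,\bar b):=(z_i,F_i(z))$. Choose $c$ so that $|a-\bar a|$ and $|b-\bar b|$ are at most $m(z)/3$ for every $i$.

If $\bar a=\bar b=0$, then $E_i=0$ by (4). If $\bar a>0=\bar b$, then $a\ge2\bar a/3>|b|$. Hence $|b|\le2\|\Phi(x)\|$, and (4) yields
$$|E_i|=\bar a\Big(1-\frac a{\sqrt{a^2+b^2}}\Big)\le\frac{\bar ab^2}{2a^2}\le\frac{5\|\Phi(x)\|^2}{m(z)} .$$
The case $\bar b>0=\bar a$ is symmetric.

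Now consider the gap row. If $a=0$, then $\bar a=0$ and $\partial\phi_+(a,b)\subseteq\mathbb R\times\{0\}$, so $E_{n+i}=0$. The same conclusion holds for $b=0$ by symmetry, and trivially for $b<0$. If $a,b>0$, then $\bar a\bar b=0$ gives
$$E_{n+i}=-\gamma(a-\bar a)(b-\bar b).$$
The barred counterpart of the smaller of $a,b$ is zero. Thus one of the two differences is at most $2\|\Phi(x)\|$, and the other is $O(\|x-z\|)$. □

The two terms in Lemma 2.3 compete. The gap rows require a reference solution close to $x$, whereas the Fischer-Burmeister rows require one without small positive components.

## 3 Local Convergence

For $\delta\in(0,2)$, we write from now on
$$\theta:=1-\delta/2\in(0,1).$$
Then $\delta<\delta_d$ is equivalent to $\theta^d>1-\theta$. Given $\eta\in(0,1]$, we call $z\in S$ *safe* for $x$ if
$$\|x-z\|^\theta\le\eta\,m(z).$$
We will follow the iterates by safe points on changing faces of $S$. Following a sequence by changing strata is also used for subgradient methods, see [3].

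**Lemma 3.1** *Let $S$ have dimension at most $d$ at $x^*$, and fix $\eta$. There is a constant $C_2$ such that every $x$ near $x^*$ has a safe point $z$ with $\|x-z\|\le C_2\|\Phi(x)\|^{\theta^d}$.*

**Proof.** Let $g_1,\ldots,g_{2n}$ be the affine functions $x_i$ and $F_i(x)$, and put $I^*:=\{j\mid g_j(x^*)=0\}$. Suppose $I\subseteq I^*$ contains at least one member of each complementary pair. Then
$$S_I:=\{z\mid g(z)\ge0,\ g_j(z)=0\ \text{for } j\in I\}$$
is a polyhedron in $S$ that contains $x^*$. By Hoffman's bound [8], the distance of any point to $S_I$ is at most a constant times its violation of these constraints.

For $x$ near $x^*$, let $I_0$ consist of the smaller member of each pair at $x$. Then $I_0\subseteq I^*$, and there is $z_0\in S_{I_0}$ with $\|x-z_0\|=O(\|\Phi(x)\|)$.

Suppose we have $z_l\in S_{I_l}$ with $\dim S_{I_l}\le d-l$ and $\|x-z_l\|=O(\|\Phi(x)\|^{\theta^l})$. If $z_l$ is not safe, then $m(z_l)=O(\|\Phi(x)\|^{\theta^{l+1}})$. For $x$ near $x^*$, this forces $m(z_l)=g_j(z_l)>0$ for some $j\in I^*$. Put $I_{l+1}:=I_l\cup\{j\}$. Then $S_{I_{l+1}}$ is a nonempty proper face of $S_{I_l}$, so its dimension is at most $d-l-1$. It contains a point $z_{l+1}$ with $\|z_{l+1}-z_l\|=O(m(z_l))$, and the induction continues.

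Dimensions are nonnegative, so a safe $z_l$ is reached with $l\le d$. □

**Theorem 3.2** *Let $S$ have dimension at most $d$ at $x^*\in S$. Assume that $0<\delta<\delta_d$, or that $\gamma=0$ and $0<\delta<2$. Then Algorithm 2.1 is locally convergent at $x^*$.*

**Proof.** Choose $L\ge1$ such that, within distance $2$ of $x^*$, the mapping $\Phi$ is $L$-Lipschitz and $\|H\|^2+\mu\le L^2$. Choose $\eta\le\min\{1,c\}$ with $C_1^2\eta^2(1+L)^2\le\nu/(2L^2)$, and put $\varrho(x):=C_2\|\Phi(x)\|^{\theta^d}$. Under either assumption, there is a ball $U$ around $x^*$ of radius at most $1$ on which Lemma 3.1 applies and
$$2\gamma\varrho(x)\le\eta\|\Phi(x)\|^{1-\theta}.$$

Let $x\in U\setminus S$ be nonnegative, and let $z$ be safe for $x$ with $\|x-z\|\le2\varrho(x)$. Then $\|x-z\|\le c\,m(z)$ and $\|\Phi(x)\|^\theta\le L\eta\,m(z)$. Lemma 2.3 gives $\|E\|\le C_1\eta(1+L)\|\Phi(x)\|^{2-\theta}$. Since $\mu=\nu\|\Phi(x)\|^{2-2\theta}$, Lemma 2.2 yields
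$$\|x^+-z\|^2\le\|x-z\|^2-\frac{\|\Phi(x)\|^2}{2L^2}. \tag{5}$$
In particular, $z$ is also safe for $x^+$.

Choose $z^0$ for $x^0$ by Lemma 3.1. Keep $z^{k+1}:=z^k$ if $\|x^{k+1}-z^k\|\le2\varrho(x^{k+1})$, and otherwise choose $z^{k+1}$ for $x^{k+1}$ by Lemma 3.1. While the iterates stay in $U$, the numbers $D_k:=\|x^k-z^k\|$ are nonincreasing. Whenever the reference point changes, we have
$$D_{k+1}\le\tfrac12D_k,\qquad\|z^{k+1}-z^k\|\le\tfrac32D_k .$$
Hence $\{z^k\}$ has length at most $3D_0$, and $x^0,\ldots,x^k\in U$ implies $\|x^{k+1}-x^0\|\le5D_0\le5\varrho(x^0)$. By induction, the run stays in any prescribed neighbourhood if $x^0$ is close enough to $x^*$.

If the run is infinite, (5) gives $\Phi(x^k)\to0$, so $D_k\le2\varrho(x^k)\to0$. Therefore $\{x^k\}$ converges to $\lim z^k\in S$. □

For $d=0$, inequality (5) gives a Q-linear rate. The next section shows that this rate cannot be improved.

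## 4 Isolated Solutions

Let $K>0$, and consider the LCP in $x=(s,w)$ with
$$F(s,w):=\big(\tfrac34s+\tfrac54Kw,\ -\tfrac12s-\tfrac12(K+1)w\big). \tag{6}$$
The second component shows that $S=\{0\}$.

**Theorem 4.1** *Apply Algorithm 2.1 to (6) with $x^0=(s_0,0)$, $s_0>0$.*

*(a) For every $\gamma\ge0$, and even for arbitrary parameters $\nu_k>0$, all iterates have the form $(s_k,0)$, the mapping $\Phi$ is smooth near them, and $s_{k+1}\ge\frac{K^2}{1+K^2}s_k$.*

*(b) If $\gamma>0$, $\delta\ge2$ and $K^2\ge32\nu/\gamma^2$, then $\limsup_k\|\Phi(x^k)\|\ge\varepsilon$ for some $\varepsilon>0$ independent of $s_0$.*

**Proof.** Near $(s,0)$ with $s>0$, the mapping $\Phi$ is smooth and its last component vanishes. The other rows are
$$\Phi(x)=s\begin{pmatrix}-1/2\\1\\3\gamma s/4\end{pmatrix},\qquad H=\begin{pmatrix}-1/2&-K/2\\1&K\\3\gamma s/2&5K\gamma s/4\end{pmatrix}.$$
With $a:=(\gamma s/4)^2$, Cramer's rule gives
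$$p=\frac sD\begin{pmatrix}10aK^2-\mu(5+72a)\\-15aK-\mu K(5+60a)\end{pmatrix},$$
where
$$D:=5aK^2+\mu(5+5K^2+144a+100aK^2)+4\mu^2 .$$
Thus $p_2<0$ and $p_1\ge-s/(1+K^2)$, which proves (a).

For (b), choose $\varepsilon$ such that $s\le\varepsilon$ implies $\|\Phi(x)\|^2\le2s^2\le1$ and $a\le1/72$. For these $s$, we have $\mu\le2\nu s^2\le aK^2$ and $D=O(a)$. Hence $p_1/s\ge4aK^2/D$ is bounded below by a positive constant. The sequence $\{s_k\}$ therefore grows geometrically while it lies in $(0,\varepsilon]$. It follows that $\|\Phi(x^k)\|\ge s_k>\varepsilon$ infinitely often. □

Part (b) with $\delta=2$ already answers the question in [10, Remark 2.4].

## 5 Solution Sets of Positive Dimension

In this section, $\gamma>0$, $d\ge1$ and $\delta_d\le\delta<2$, so that $\theta^d\le1-\theta$.

In the construction, a variable $s$ measures the residual, and $t_1,\ldots,t_d$ are coordinates along $S$. The residual can be kept from decaying at the cost of a decrease in some $t_i$, provided that $s\ll t_i\ll s^\theta$. By passing from one $t_i$ to the next, the iterates can bring $s$ down to the order $t_1^{\theta^{-d}}$ and back up again. At the lowest level, a gap row increases $t_1$ by more than the whole round trip costs.

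Put
$$J:=\{s,u,1,\ldots,d\},\qquad r:=d+2,\qquad L:=100r,\qquad\kappa:=1+\tfrac1{4r}.$$
The $2d+5$ variables are $s,u,t_1,\ldots,t_d,w$ and $v_j$ for $j\in J$. For a constant $\Lambda\ge1$ to be fixed later, let
$$h:=u-1+\Lambda t_1,\qquad\sigma_j:=L\big(v_j-\tfrac32w\big).$$
Indexing each component of $F$ by its complementary variable, define
$$\begin{gathered}F_s:=-\tfrac34s-\tfrac58(h+\sigma_s),\qquad F_u:=s+h+\sigma_u,\qquad F_{t_l}:=-(s+\sigma_l),\\ F_w:=-\tfrac12\Big(s+w+\sum_{j\in J}v_j\Big),\qquad F_{v_j}:=-w .\end{gathered}\tag{7}$$
At a solution, $F_w\ge0$ forces $s=w=0$ and $v=0$. Then $F_s,F_u\ge0$ force $h=0$. Conversely, all nonnegative points with these properties are solutions, so $\dim S=d$. Let $x^*$ be the solution with $t=0$ and $u=1$.

A *working point* is a point $x\ge0$ with $w=0$, $v=0$, $h=0$, $s>0$ and $u\ge1/2$.

**Lemma 5.1** *There are $A\ge2$ and $\bar s\in(0,1)$, independent of $\Lambda$, with the following property. Let $x$ be a working point with $s\le\bar s$, and let $i$ satisfy*
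$$As\le t_i\le s^\theta/A. \tag{8}$$
*Choose $s'\in[s/\kappa,\kappa s]$ and $a_0\in\{0,\,s^{1+\theta}/A\}$. If $i<d$ and $t_{i+1}\le s^\theta/A$, also choose $a_{i+1}\in\{0,\,s^2/\max\{t_{i+1},As\}\}$. Set all other $a_l$ with $l\ne i$ to zero.*

*Then there are $H\in\partial\Phi(x)$ and $P\in[0,2]$ such that, with $a_i:=-Ps^2/t_i$, the next iterate has $w=0$, $v=0$, $h=0$ and*
$$s^+=s',\qquad t_1^+=t_1+\frac{a_1+\Lambda a_0}{1+\Lambda^2},\qquad t_l^+=t_l+a_l\quad(l\ge2). \tag{9}$$

**Proof.** Primes denote values at $x+p$, and $\Delta$ denotes increments. Put $b':=s'+h'+\sigma_u'$ and
$$\alpha_l:=1-\frac{t_l}{\sqrt{t_l^2+s^2}},\qquad\beta_l:=1+\frac s{\sqrt{t_l^2+s^2}},$$
$$\alpha_u:=1-\frac u{\sqrt{u^2+s^2}},\qquad\beta_u:=1-\frac s{\sqrt{u^2+s^2}} .$$

*Step 1: The equations.* The only nonzero gap row is that of $u$, whose linearized residual we call $R_g$. By (4), the first equation in (3) reads
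$$\begin{aligned}R_s&=s'+h'+\sigma_s', & R_l&=-\alpha_lt_l'+\beta_l(s'+\sigma_l'),\\ R_u&=-\alpha_uu'-\beta_ub', & R_g&=\gamma(ub'+s\Delta u),\\ R_w&=s'+\textstyle\sum_jv_j', & R_{v_j}&=-v_j'+\xi_jw' .\end{aligned}\tag{10}$$

Here every choice of $\xi_j\in[1,2]$, $j\in J$, corresponds to some $H\in\partial\Phi(x)$. To see this, approach $x$ along rays with $w>0$ and arbitrary real ratios $v_j/w$. The gradients of $\phi$ at $(v_j,-w)$ then range independently over the open lower half of the unit circle centred at $(-1,-1)$. The closed convex hull of the product of these half circles is the product of the half discs. Each half disc contains $(-1,-\xi_j)$.

Put
$$G_s:=R_s,\qquad G_l:=\beta_lR_l,\qquad G_u:=\gamma uR_g-\beta_uR_u,\qquad f:=\gamma sR_g-\alpha_uR_u .$$
Apart from its $w$-component, the second equation in (3) reads
$$\begin{aligned}
(s)\quad&\textstyle\sum_jG_j+R_w+\mu\Delta s=0,\\
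(u)\quad&G_s+G_u+f+\mu\Delta u=0,\\
(t_1)\quad&\Lambda(G_s+G_u)-\alpha_1R_1+\mu\Delta t_1=0,\\
(t_l)\quad&-\alpha_lR_l+\mu\Delta t_l=0\qquad(l\ge2),\\
(v_j)\quad&LG_j+R_w-R_{v_j}+\mu v_j'=0 .
\end{aligned}$$
Suppose these equations and (10) hold, and $w'\neq0$. Then the $w$-component is equivalent to $p^T(H^TR+\mu p)=0$, that is, to
$$\Phi(x)^TR=\|R\|^2+\mu\|p\|^2. \tag{11}$$

*Step 2: Solving everything except (11).* Fix $P\in[0,2]$ and proceed in the following order.

1. Take $\Delta s$ and $\Delta t$ from (9). Put $\Delta u:=-\Lambda\Delta t_1$, so that $h'=0$, and $R_l:=\mu a_l/\alpha_l$.
2. By (10), $f=(\gamma^2su+\alpha_u\beta_u)b'+\gamma^2s^2\Delta u+\alpha_u^2u'$. Choose $b'$ so that $f=\mu a_0$. This fixes $R_u$ and $R_g$.
3. Define $R_s$ by $(u)$ and $R_w$ by $(s)$. The equations $(t_1)$ and $(t_l)$ now hold because of (9).
4. Define the numbers $\sigma_j'$ from the formulas for $R_s$, $R_l$ and $b'$. Put $v_j':=\frac32w'+\sigma_j'/L$, and determine $w'$ from the formula for $R_w$.
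5. Define $R_{v_j}$ by $(v_j)$, and put $\xi_j:=(v_j'+R_{v_j})/w'$.

*Step 3: Estimates.* All implied constants below depend only on $d,\gamma,\nu,\delta$. Since $s\le\|\Phi(x)\|=O(s)$, the parameter $\mu$ is of exact order $s^{2-2\theta}$. Put $\omega:=s^{2-\theta}$, so that $\mu s^2$ is of exact order $\omega^2$. We take $A$ large, and then $\bar s$ so small that $s^2+\mu s\le\omega/A$.

For $l\ge1$ with $a_l\ne0$, put $\hat t:=\max\{t_l,As\}\le s^\theta/A$. Then $|a_l|\le2s^2/\hat t$ and $\alpha_l\ge s^2/(4\hat t^2)$, so $|R_l|\le8\mu\hat t=O(\omega/A)$. Moreover, $\Delta t$ and $\Delta u$ are $O(s/A)$, uniformly in $\Lambda$.

Since $f=O(s\omega/A)$ and $\alpha_u=O(s^2)$, we get $b'=O(\omega/A)$. Hence $R_u,R_g,R_s,R_w$ are all $O(\omega/A)$.

From $0\le\alpha_lt_l\le s$ and $\beta_l\ge1$, it follows that $|\sigma_j'|\le2s$ for all $j$ when $A$ is large. Now
$$-\tfrac{3r}2w'=s'-R_w+\tfrac1L\textstyle\sum_j\sigma_j',\qquad \tfrac{12}{13}s\le s'\le\tfrac{13}{12}s .$$
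For large $A$, this gives
$$0.59\,\frac sr\le-w'\le0.75\,\frac sr,\qquad0.87\,\frac sr\le-v_j'\le1.14\,\frac sr. \tag{12}$$
Thus $R_{v_j}=O(\omega/A)$, and $\xi_j=\frac32+(\sigma_j'/L+R_{v_j})/w'$ lies in $[1,2]$.

*Step 4: Choice of $P$.* The components of $\Phi(x)$ are obtained by setting $p=0$ in (10). Together with $(s)$, this gives
$$\Phi(x)^TR=-\mu s\Delta s-\mu\sum_{l=1}^dt_la_l-\alpha_uuR_u .$$
Hence (11) becomes
$$P=\frac{t_{i+1}a_{i+1}}{s^2}+\Big(\frac{\Delta s}s+\frac{\|p\|^2}{s^2}\Big)+\frac{\|R\|^2+\alpha_uuR_u}{\mu s^2}.$$
The first term on the right is absent for $i=d$ and otherwise lies in $[0,1]$. By (12) and $|\Delta s|\le s/(4r)$, the second lies in $[0.5/r,\,1.8/r]$ up to $O(A^{-2})$. The third is $O(A^{-2})$.

For large $A$, the right-hand side is therefore a continuous function of $P\in[0,2]$ with values in $(0,2)$. It has a fixed point, and for this $P$ all of (3) holds. By (12), the projection resets $w$ and $v$ to zero. The other components of $x+p$ are nonnegative and are not changed. □

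We say that a step from Lemma 5.1 *draws on* $t_i$. If $a_{i+1}>0$, it also *charges* $t_{i+1}$.

**Theorem 5.2** *Let $\gamma>0$, $\nu>0$, $d\ge1$ and $\delta_d\le\delta<2$. There are $\Lambda\ge1$ and $\varepsilon>0$ such that every neighbourhood of $x^*$ contains the starting point of a run of Algorithm 2.1 on (7) with $\limsup_k\|\Phi(x^k)\|\ge\varepsilon$.*

**Proof.** *Step 1: Scales.* Put $\Gamma:=1/(1-\kappa^{-2})$. Choose an integer $B\ge2A$ with $N:=B^2\ge11(\Gamma+1)$. For $T\in(0,1]$, define
$$T_1:=T,\qquad s_i:=(2AT_i)^{1/\theta},\qquad T_{i+1}:=Bs_i .$$
Then $s_d$ is a constant multiple of $T^{\theta^{-d}}$. Since $\theta^d\le1-\theta$, there is a constant $C_3$, independent of $\Lambda$, with
$$s_d^{1-\theta}\le C_3T. \tag{13}$$
Fix $\Lambda\ge1$ with $\Lambda N^{1-d}\ge(4N+5)AC_3$, and put
$$\Theta(T):=\frac{s_1^2}{(1+\Lambda^2)T}.$$
This function is increasing and is $o(T)$ as $T\to0$. Choose $\bar T\le1/(4\Lambda)$ such that, for all $T\le\bar T$ and $i<d$,
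$$\begin{gathered}s_1\le\bar s,\qquad As_1\le T/2,\qquad Ns_{i+1}^2\le s_i^2,\qquad T_{i+1}\le T_i,\\ (4N+5)\Theta\le T/2,\qquad s_1(T+\Theta)\le\kappa s_1(T).\end{gathered}$$
If $T_i/2\le t_i\le2T_i$, then (8) holds at $s=s_1$ when $i=1$, and for all $s\in[s_i,s_{i-1}]$ when $i\ge2$.

*Step 2: Excursions.* Fix $T\le\bar T$. An *$i$-excursion* is a finite sequence of steps that starts and ends with $s=s_i$ and with $t_l\le2T_l$ for all $l>i$. We define these recursively.

A $d$-excursion is a single *pumping step*. It draws on $t_d$ and keeps $s=s_d$. It uses $a_0=s_d^{1+\theta}/A$ if $t_1<3T/2$, and $a_0=0$ otherwise. All other steps use $a_0=0$.

For $i<d$, an $i$-excursion has four phases.

1. Keeping $s=s_i$, draw on $t_i$ and charge $t_{i+1}$ until $t_{i+1}\ge T_{i+1}$.
2. Drawing on $t_{i+1}$, lower $s$ to $s_{i+1}$ by the rule $s'=\max\{s/\kappa,s_{i+1}\}$.
3. Perform $\lceil s_i^2/(Ns_{i+1}^2)\rceil$ successive $(i+1)$-excursions.
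4. Drawing on $t_{i+1}$, raise $s$ to $s_i$ by the rule $s'=\min\{\kappa s,s_i\}$.

We claim the following, provided that $t_i$ stays in $[T_i/2,2T_i]$ and $t_1$ stays at most $2T$. Every step of an $i$-excursion is covered by Lemma 5.1. At most $N$ of them draw on $t_i$, all at $s=s_i$, and none draws on $t_l$ with $l<i$. At least $N^{i-d}s_i^2/s_d^2$ of them are pumping steps.

The bound $t_1\le2T$ ensures $u\ge1/2$, so the claim is clear for $i=d$. Let $i<d$, and assume it for $i+1$. In phase 1, charging is allowed because $t_{i+1}<T_{i+1}\le s_i^\theta/A$. Each step adds between $s_i/B$ and $s_i/A$ to $t_{i+1}$. The phase thus ends after at most $N$ steps with $T_{i+1}\le t_{i+1}\le2T_{i+1}$.

In phases 2–4, the variable $t_{i+1}$ changes only when it is drawn on, and each draw lowers $t_{i+1}^2$ by at most $4s^2$. The sum of $s^2$ over these draws is at most $\Gamma s_i^2$ in each of phases 2 and 4, and at most $2s_i^2$ in phase 3. The total decrease of $t_{i+1}^2$ is therefore at most
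$$8(\Gamma+1)s_i^2\le\tfrac34T_{i+1}^2 .$$
Hence $t_{i+1}$ stays in $[T_{i+1}/2,2T_{i+1}]$, as required. The number of pumping steps follows from phase 3. This proves the claim.

*Step 3: Rounds.* A *round* at scale $T$ starts from a working point with
$$s=s_1,\qquad T\le t_1\le2T,\qquad t_l\le2T_l\quad(l\ge2). \tag{14}$$
It consists of a $1$-excursion and one further step. That step draws on $t_1$ and moves $s$ to $s_1(T^+)$, where $T^+:=\min\{T+\Theta,\bar T\}$.

A round draws on $t_1$ at most $N+1$ times. As long as $t_1\ge T/2$, each draw costs at most $4\Theta$ by (9). The total loss is thus at most $(4N+4)\Theta<T/2$. A pumping step adds at most $s_d\le T/2$, and only when $t_1<3T/2$. Consequently $t_1$ stays in $[T/2,2T]$, and all steps are legitimate.

If some pumping step uses $a_0=0$, then $t_1\ge3T/2$ at that moment, so the round ends with $t_1\ge T+\Theta$. Otherwise, by (13), the pumping steps add at least
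$$N^{1-d}\,\frac{s_1^2}{s_d^2}\cdot\frac{\Lambda s_d^{1+\theta}}{(1+\Lambda^2)A}\ \ge\ \frac{\Lambda N^{1-d}}{AC_3}\,\Theta\ \ge\ (4N+5)\Theta ,$$
and again the round ends with $t_1\ge T+\Theta$. All $T_l$ increase with $T$, so (14) now holds at scale $T^+$.

Start with an arbitrarily small $T$ and with $t_1=T$, $s=s_1$, $t_2=\cdots=t_d=0$. This point tends to $x^*$ as $T\to0$. Since $\Theta$ is positive and increasing, the scale reaches $\bar T$ after finitely many rounds and then stays there. Every later round starts with $\|\Phi(x)\|\ge s_1(\bar T)=:\varepsilon$. □

Theorems 3.2, 4.1 and 5.2 combine to give the main result.

**Corollary 5.3** *Let $\gamma,\nu,\delta>0$ and $d\ge0$. Algorithm 2.1 is locally convergent at every solution of every LCP with $\dim S\le d$ if and only if $\delta<\delta_d$. In particular, no $\delta>0$ gives local convergence on all LCPs.*

## 6 Instability with Unique Jacobians

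Theorem 5.2 uses the freedom in the choice of $H_k$. For $1\le\delta<2$, instability also occurs without this freedom. Take variables $(s,w,t,u)$, put $h:=t+u-1$ and $b:=s+Kw+h$, and define
$$F_s:=-\tfrac34s-\tfrac58(Kw+h),\quad F_w:=-\tfrac12\big(s+(K+1)w\big),\quad F_t:=-b,\quad F_u:=b. \tag{15}$$
The solution set is the segment $\{(0,0,t,1-t)\mid0\le t\le1\}$. Let $x^*:=(0,0,0,1)$.

**Theorem 6.1** *Let $\gamma>0$, $\nu>0$ and $1\le\delta<2$. For sufficiently large $K$, there is $\bar t>0$ with the following property. Arbitrarily close to $x^*$, there are starting points from which Algorithm 2.1, applied to (15), reaches an iterate with $t>\bar t$, and $\Phi$ is smooth near all earlier iterates.*

**Proof.** Put $W:=3+\gamma^2$ and $c_0:=20W^2\nu(4+\gamma^2)^{\delta/2}$. Let $K\ge10$ satisfy $K^2\ge6c_0W/\gamma^2$. For $x=(s,0,t,u)$ with $s,t>0$, define
$$e:=\frac{s^2}{2t},\qquad Y:=\frac{Wh}e,\qquad Z:=\frac{s^{2-\delta}}{c_0t^2}.$$
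The triple $(t,Y,Z)$ determines $x$. Let $\Omega$ be the region
$$0<t\le\bar t,\qquad\tfrac12\le Y\le2,\qquad Z_-:=\tfrac14K^{-2}\le Z\le4K^{-2}=:Z_+ .$$
All asymptotic statements refer to $t\to0$, uniformly on $\Omega$. We have $s=O(t^2)$, $e=o(s)$ and $s^2=o(e)$. For small $\bar t$, the mapping $\Phi$ is smooth near every point of $\Omega$. Moreover, $\|\Phi(x)\|^2=(4+\gamma^2+o(1))s^2$, so
$$\frac{e^2}{5W^2\mu s^2}=Z+o(1). \tag{16}$$

*Step 1: One iteration.* We use primes as before. The expansion $\phi(1,-\frac34-\frac58y)=1+y+\frac1{10}y^2+O(y^3)$ and (4) give
$$\begin{gathered}R_s=\beta_sb'-\chi s',\qquad R_w=b'-h',\qquad R_t=-\alpha t'+\beta_tb',\\ R_u=-\alpha_uu'-\beta_ub',\qquad R_g=\gamma(ub'+b\Delta u).\end{gathered}$$
Here $\beta_s,\beta_t,\beta_u\to1$, $\alpha_u=O(s^2)$, $\alpha=(1+o(1))e/t$ and $\chi=(1+o(1))h/(5s)$.

At the trial point $(0,0,t,1-t)$, the objective in (S.2) is $O(e^2)$. Hence $R=O(e)$ and, by (16), $p=O(s)$. With $\tau:=s'/s$, it follows that $b'=O(e)$ and
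$$R_s=b'-\tfrac15h\tau+o(e),\quad R_t=b'-e+o(e),\quad R_u=-b'+o(e),\quad R_g=\gamma b'+o(e).$$

Take $(h',b',s',t')$ as unknowns, so that $w'=(b'-h'-s')/K$ and $u'=1+h'-t'$. Stationarity with respect to these unknowns gives, in turn,
$$R_w=o(e),\qquad Wb'=e+\tfrac15h\tau+o(e),\qquad\mu\big(\Delta s-w'/K\big)=\chi R_s, \tag{17}$$
$$\mu(\Delta t-\Delta u)=\alpha R_t+\gamma bR_g-\alpha_uR_u. \tag{18}$$
From (16) and (17), with $c_1:=(W-1)/(5W)<1/5$, we obtain
$$\tau-1=\frac{ZY(1-c_1Y)-K^{-2}}{1+K^{-2}+c_1ZY^2}+o(1). \tag{19}$$

Since $0.3\le Y(1-c_1Y)\le2$, we have $|\tau-1|\le0.09$ for small $\bar t$. Thus $w'<0$ and $x^+=(\tau s,0,t',u')$. Because $t'/t\to1$, the new coordinates satisfy
$$Y^+=\tau^{-2}\Big(1+\frac{Y\tau}{5W}\Big)+o(1)\in\big(\tfrac12,2\big),\qquad Z^+=Z\tau^{2-\delta}+o(1).$$
By (19), for small $\bar t$,
$$Z^+<Z_-\ \text{ if } Z=Z_-,\qquad Z^+>Z_+\ \text{ if } Z=Z_+. \tag{20}$$

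Since $\delta\ge1$, we also have
$$\alpha=(\tfrac12+o(1))c_0Zs^\delta\le3c_0s/K^2\le\gamma^2s/(2W).$$
Together with $b'\ge(1-o(1))e/W$, equation (18) yields
$$\Delta t-\Delta u\ge\frac{\gamma^2se}{3W\mu}>0. \tag{21}$$

*Step 2: Choice of the starting point.* Fix an arbitrarily small $t_0>0$. Consider the starting points with $t=t_0$, $Y=1$ and $Z\in I_0:=[Z_-,Z_+]$. Suppose that none of them reaches $t>\bar t$ with all earlier iterates in $\Omega$.

The iteration is continuous on $\Omega$. By (20) and the intermediate value theorem, there are nested compact intervals $I_k\subseteq I_0$ with two properties: for starting values in $I_k$ the iterates $x^0,\ldots,x^k$ lie in $\Omega$, and the $Z$-coordinate of $x^k$ maps $I_k$ onto $[Z_-,Z_+]$. A point of $\bigcap_kI_k$ gives a run that never leaves $\Omega$.

Along this run, $t-u=2t-1-h$ increases by (21). Since $0<h\le t$, this implies $t\ge t_0/2$ throughout. The run thus stays in a compact subset of $\Omega$, on which the increments in (21) are bounded away from zero. Hence $t-u\to\infty$, a contradiction. □

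## 7 Final Remarks

The full rank assumption in [10, Theorem 2.3] cannot be replaced by an error bound. On LCPs, what remains true is local convergence for $\delta<\delta_d$, and the rate can be merely linear even at an isolated solution. The dependence on $d$ comes from the gap rows, which contribute the term $\gamma\|\Phi(x)\|\,\|x-z\|$ to the linearization error.

These results concern the local method. They do not conflict with the global convergence theorems in [10], whose algorithms test each step before accepting it.

For $d\ge2$ and $\delta_d\le\delta<1$, our counterexamples select $H_k$ at points where $\Phi$ is not differentiable. It remains open whether these thresholds are also attained when $H_k$ is chosen by one of the fixed rules used in implementations.
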